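# Approximating Divergences between Decomposable Models without a Common Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The alpha-beta divergence between two decomposable models can be computed in time exponential in the treewidth of the *union* of their graphs. This treewidth can be linear in the number $n$ of variables even when both models are Markov chains. We determine when the union can be avoided, and the answer depends only on the sign of $\alpha\beta$.

For $\alpha\beta>0$, which includes the Hellinger distance, we give a fully polynomial randomized approximation scheme for all pairs of decomposable models. For binary models whose own treewidths are at most $\omega$, it reaches relative error $\varepsilon$ in $\tilde O(2^{8\omega}n^2+2^{\omega}n^3/\varepsilon^2)$ operations. It also covers the total variation distance and the Jensen–Shannon divergence. For $\alpha\beta=0$, exact computation takes polynomial time. These results are best possible in kind: already for two Markov chains, exact computation is #P-hard when $\alpha\beta\ne0$, and approximation is NP-hard when $\alpha\beta<0$.

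## 1 Introduction

Drift detection and model selection both require a comparison of high-dimensional distributions. When the two distributions are graphical models learned separately, each graph may be simple while the two have little in common.

Lee et al. (2023a) compute the $\alpha\beta$-divergence between two binary decomposable models (DMs) with a junction tree computation of cost $O(n2^{\omega(\mathcal H)+1})$. Here $\mathcal H$ is a chordal graph containing both model graphs, and $\omega(\mathcal H)$ is its treewidth. They note that $\omega(\mathcal H)$ may be large, and they propose approximation without $\mathcal H$ as future work. The extension to marginal and conditional divergences also uses a common chordal graph (Lee et al. 2023b). Such a graph is known to be unnecessary for the Kullback–Leibler (KL) divergence (Koller and Friedman 2009; Moral, Cano, and Gómez-Olmedo 2021) and for $\alpha=\beta=0$ (Lee et al. 2023a).

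Work on relative approximation has similar restrictions. The total variation distance has approximation schemes for product distributions (Feng et al. 2023), for Bayesian networks on a common graph of small treewidth (Bhattacharyya et al. 2024), for latent-tree Ising models on a common tree (Fu 2026), and for probabilistic circuits on a common v-tree (Bhattacharyya et al. 2026). Feng and Fu (2025) approximate several $f$-divergences between Ising models whose conditional marginals are bounded below. For the Hellinger distance and the $\alpha$-divergences, they also need an approximate counting oracle for a third model, which lives on the union graph.

In this paper we assume no relation between the two graphs and no lower bound on the probabilities. We classify the entire $(\alpha,\beta)$-plane (Theorem 9). In the table, FPRAS stands for fully polynomial randomized approximation scheme.

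| Region | Examples | Exact value | Relative approximation |
|---|---|---|---|
| $\alpha\beta=0$ | KL | polynomial time | polynomial time |
| $\alpha\beta>0$ | Hellinger, Euclidean | #P-hard | **FPRAS** |
| $\alpha\beta<0$ | $\chi^2$, Itakura–Saito | #P-hard | NP-hard |

The FPRAS is the main contribution. It applies to the following more general functional.

**Definition 1** (Functional $\Phi$). For positive functions $\mu,\nu$ on a finite set $\mathcal X$, let
$$\Phi(\mu,\nu)=\sum_{x\in\mathcal X}\varphi\big(\mu(x),\nu(x)\big),$$
where $\varphi(ta,tb)=t\varphi(a,b)$ for all $t,a,b>0$ and, for some constants $0<c_1\le c_2$,
$$c_1(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le c_2(\sqrt a-\sqrt b)^2 .$$

The algorithm rests on a structural result (Theorem 6). One DM can be turned into any other by $\tilde O(n)$ steps, each of which exchanges the two models' marginals on only $O(\omega)$ variables. Daskalakis and Pan (2017) localized the Hellinger distance between two different *trees* to marginals on six variables. Our result extends that localization to all treewidths and makes it usable for sampling.

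All proofs are in the appendix.

## 2 Background and Notation

### 2.1 Decomposable Models (DMs)

Let $V$ be a set of $n\ge2$ variables, each with a finite domain $\mathcal X_v$ of size at least 2. Write $\mathcal X_S=\prod_{v\in S}\mathcal X_v$ and $\mathcal X=\mathcal X_V$. A function $\mu$ *factorizes over* a chordal graph $G$ if $\mu(x)=\prod_C\psi_C(x_C)$, with one positive table $\psi_C$ for each of the at most $n$ maximal cliques. We write $\mu_S$ for the marginal of $\mu$ on $S$, and $\mu(g)=\sum_x\mu(x)g(x)$.

A DM is a distribution that factorizes over a chordal graph. It has the Markov property: if $S$ separates $A$ from $B$ in the graph, then $X_A$ and $X_B$ are independent given $X_S$.

The input consists of DMs $P$ and $Q$ on graphs $G_P$ and $G_Q$, given by junction trees with positive rational conditional probability tables. We use three parameters:

- $\omega$ is the larger of the two treewidths.
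- $K$ is the size of the largest table, so $K=2^{\omega+1}$ for binary variables.
- $N\ge K$ is the length of the input in bits.

The notation $\tilde O$ hides factors polylogarithmic in $n$ and $K$. Operation counts give unit cost to arithmetic, elementary functions, evaluations of $\varphi$ and random numbers. Claims of polynomial time refer to bit complexity. To compute a real number *exactly* means to compute it to additive error $2^{-b}$, with $b$ given in unary.

### 2.2 Junction Tree Algorithms (JTAs)

Suppose $\mu$ factorizes over $G$. For any $S\subseteq V$ and any $x_S$, a JTA with evidence $x_S$ computes $\mu_S(x_S)$ in $\tilde O(nK)$ operations. At the same cost it samples from the normalized $\mu$ conditioned on $x_S$ (Koller and Friedman 2009). We call this a *conditional draw*.

We also use the standard separator property (Cygan et al. 2015, Chapter 7). For every $U\subseteq V$ there is a clique $S$ such that each component of $G-S$ contains at most $|U|/2$ vertices of $U$. These components can be grouped into two sets, each containing at most $2|U|/3$ vertices of $U$. The clique and the grouping can be found from the junction tree in $\tilde O(n)$ operations.

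### 2.3 Hellinger Distance

Let $h(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Then $\sqrt h$ is a metric. Write $\mu\kappa$ for the image of $\mu$ under a Markov kernel $\kappa$. The data processing inequality says that $h(\mu\kappa,\nu\kappa)\le h(\mu,\nu)$, and likewise for $\|\mu-\nu\|_1$. Marginalization is a special case.

## 3 $\alpha\beta$-Divergence between DMs

Throughout, $\alpha$ and $\beta$ are fixed rationals and $s=\alpha+\beta$. Constants may depend on them.

**Definition 2** ($\alpha\beta$-divergence; Cichocki, Cruces, and Amari 2011). Let $D^{\alpha,\beta}(P,Q)=\sum_x d(P(x),Q(x))$, where
$$
d(p,q)=\begin{cases}
\frac1{\alpha\beta}\left(\frac\alpha s p^s+\frac\beta s q^s-p^\alpha q^\beta\right)&\alpha,\beta,s\neq0,\\[2pt]
\frac1{\alpha^2}\left(\alpha\log\frac qp+p^\alpha q^{-\alpha}-1\right)&\alpha=-\beta\ne0,\\[2pt]
\frac1{\alpha^2}\left(\alpha p^\alpha\log\frac pq-p^\alpha+q^\alpha\right)&\alpha\ne0,\ \beta=0,\\[2pt]
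\frac1{\beta^2}\left(\beta q^\beta\log\frac qp-q^\beta+p^\beta\right)&\alpha=0,\ \beta\ne0,\\[2pt]
\frac12(\log p-\log q)^2&\alpha=\beta=0.
\end{cases}
$$

Note that $D^{\alpha,\beta}(P,Q)=D^{\beta,\alpha}(Q,P)$. The known arguments for the KL divergence and for $\alpha=\beta=0$ extend routinely to both axes.

**Theorem 1.** *If $\alpha\beta=0$, then $D^{\alpha,\beta}(P,Q)$ can be computed in $\tilde O(n^2K^2)$ operations.*

Off the axes, the divergence contains the sum $\sum_xP(x)^\alpha Q(x)^\beta$. Vergari et al. (2021) proved that related quantities are #P-hard for circuits that lack a common structure. The next two theorems are in the same spirit. They hold for positive binary Markov chains that visit the variables in different orders, so that $\omega=1$.

**Theorem 2.** *If $\alpha\beta\ne0$, then computing $D^{\alpha,\beta}$ exactly between two binary Markov chains is #P-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(n)}\mathrm{poly}(N,b)$.*

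**Theorem 3.** *If $\alpha\beta<0$ and $0<\gamma<1$, then approximating $D^{\alpha,\beta}$ between two binary Markov chains within a factor $2^{N^{1-\gamma}}$ is NP-hard.*

Since $\omega(\mathcal H)<n$, Theorem 2 shows that, under ETH, no exact method can reduce the exponent of Lee et al. (2023a) to $o(\omega(\mathcal H))$ off the axes.

It remains to approximate the divergence when $\alpha\beta>0$. Plain sampling from $P$ and $Q$ does not suffice, because the divergence may come almost entirely from exponentially rare events.

## 4 Approximating Functional $\Phi$ between DMs

We write $P-Q$ as a short telescoping sum whose terms can be sampled directly. In Theorems 4–7 the variables are binary and $k=\omega+1$. Theorem 8 removes the restriction to binary variables.

**Definition 3** (swap, swap path). Let $S\subseteq V$. Two distributions $R,R'$ differ by an *$S$-swap* if $\{R,R'\}=\{P_S\kappa,\,Q_S\kappa\}$ for some Markov kernel $\kappa$. A *swap path* of length $L$ is a sequence $R_0,\dots,R_L$ in which $R_{j-1}$ and $R_j$ differ by an $S_j$-swap with kernel $\kappa_j$. Its *width* is $\max_j|S_j|$. Its *cost* is the largest number of conditional draws from $P$ or $Q$ needed to sample one $\kappa_j$.

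By data processing, a swap never moves a distribution further than the distance between $P$ and $Q$. If $S$ is small, the difference $P_S-Q_S$ can also be tabulated.

### 4.1 Splitting a Swap

A balanced separator of $G_P$ cuts a set of variables into two "rows", which are conditionally independent under $P$. A balanced separator of $G_Q$ cuts it into two "columns", which are conditionally independent under $Q$. Passing through the four intersections takes us from one factorization to the other.

**Theorem 4.** *For every $U\subseteq V$ there is a swap path from $P_U$ to $Q_U$ of length 9, width at most $\frac23|U|+2k$ and cost at most 3. Consequently, if $|U|\le 6k+(3/2)^rk$ for an integer $r\ge0$, there is one of length at most $9^r$, width at most $7k$ and cost at most $3r$.*

Separators do not accumulate in this recursion, because each new cut is balanced with respect to the whole current set, old separators included.

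### 4.2 Building a Short Swap Path

Taking $U=V$ already gives a path of polynomial length. To make the length nearly linear, we first order the variables in a way that suits both graphs. Daskalakis and Pan (2017) used such an order for two trees. We obtain ours from the collecting procedure of van den Heuvel and Kierstead (2021), specialized to elimination forests.

**Theorem 5.** *In $\tilde O(n^2)$ operations one can find an order $v_1,\dots,v_n$ of $V$ and sets $\Pi_i\subseteq V_{i-1}:=\{v_1,\dots,v_{i-1}\}$ such that $|\Pi_i|+1\le8k(1+\log_2n)$, and $\Pi_i$ separates $v_i$ from $V_{i-1}\setminus\Pi_i$ in both $G_P$ and $G_Q$.*

Set
$$r=\big\lceil\log_{3/2}\big(8(1+\log_2n)\big)\big\rceil,\qquad \ell=9^r=O(\log^6n).$$

**Theorem 6.** *There is a swap path $P=R_0,\dots,R_L=Q$ of length $L\le2n\ell$, width at most $7k$ and cost at most $3r+3$, such that*
$$h(P,R_j)\le(\ell+1)^2\,h(P,Q)\quad\text{for all }j.\tag{1}$$
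*Its sets $S_j$, and the sequences of draws that define its kernels, depend only on the two graphs. They can be found in $\tilde O(n^2)$ operations.*

**Remark 1.** The same sets localize the Hellinger distance:
$$\max_jh(P_{S_j},Q_{S_j})\le h(P,Q)\le n\ell^2\max_jh(P_{S_j},Q_{S_j}).$$

### 4.3 Sampling along the Path

Feng et al. (2023) and Bhattacharyya et al. (2024) use importance sampling to concentrate on local disagreements between two models. We do the same, with one sample for each swap. The intermediate distributions $R_j$ never have to be evaluated.

**Theorem 7.** *Let $g:\mathcal X\to[-1,1]$. After $\tilde O(2^{8k}n^2)$ operations of preprocessing, one can sample unbiased estimators $Y$ and $Y'$ of $P(g)-Q(g)$ with*
$$\operatorname{Var}Y\le8L\,h(P,Q)\left[P(g^2)+(\ell+1)^2h(P,Q)\right],\qquad \operatorname{Var}Y'\le L\|P-Q\|_1^2 .$$
*Each sample takes $\tilde O(2^kn^2)$ operations and at most $L$ evaluations of $g$.*

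We apply this with $g=\varphi(\mu,\nu)/(\mu-\nu)$. Both factors in the bound on $\operatorname{Var}Y$ are then controlled by $\Phi$, which gives a relative error guarantee.

**Theorem 8.** *Let $\mu$ and $\nu$ factorize over two arbitrary chordal graphs, with tables of size at most $K$, and let $\varepsilon,\delta\in(0,\frac12)$. For binary variables, $\Phi(\mu,\nu)$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in*
$$\tilde O\big(K^8n^2+Kn^3\varepsilon^{-2}\log(1/\delta)\big)\tag{2}$$
*operations. For arbitrary domains, the same holds with $K^2$ in place of $K$. These bounds also hold for the total variation distance and the Jensen–Shannon divergence between two DMs.*

## 5 Computational Complexity

When $\alpha\beta>0$, the divergence $D^{\alpha,\beta}(P,Q)$ is an instance of $\Phi(P^s,Q^s)$. This completes the classification.

**Theorem 9** (main theorem). *Fix rationals $\alpha,\beta$, and consider $D^{\alpha,\beta}(P,Q)$ for two DMs on arbitrary chordal graphs.*

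1. *If $\alpha\beta=0$, it can be computed exactly, and to any relative error, in polynomial time.*
2. *If $\alpha\beta>0$, it can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$. The operation count is that of Theorem 8. Exact computation is #P-hard.*
3. *If $\alpha\beta<0$, exact computation is #P-hard, and approximation within a factor $2^{N^{1-\gamma}}$ is NP-hard for every $\gamma\in(0,1)$.*

*All the hardness statements hold for two binary Markov chains.*

Part 2 concerns joint distributions, and this restriction is necessary.

**Remark 2.** Unless NP = RP, there is no FPRAS for the Hellinger distance between *marginals* of two DMs. This holds even when both graphs are the same star and only its centre is summed out.

## 6 Runtime Comparison with JFComp

We compare proved bounds only, and report no experiments. Apply the construction of Appendix B to a cubic expander. This gives two Markov chains whose union has the expander as a minor, so every computation graph has treewidth $\Omega(n)$. For any parameters on these two graphs, the method JFComp of Lee et al. (2023a) needs $2^{\Omega(n)}$ operations to find the Hellinger distance. Theorem 9 approximates it in $\tilde O(n^3/\varepsilon^2)$ operations.

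When $\omega(\mathcal H)$ is close to $\omega$, JFComp remains preferable, since it is exact and has smaller overhead.

## 7 Conclusion

The sign of $\alpha\beta$ determines the complexity of the $\alpha\beta$-divergence between DMs. On the axes, exact computation needs no common graph. For $\alpha\beta>0$, the common graph can be dropped in exchange for an arbitrarily small relative error. For $\alpha\beta<0$, even very coarse approximation is NP-hard.

We have not optimized the width $7k$ or the polylogarithmic factors, and both would matter in an implementation. We also do not know whether the approximation scheme can be made deterministic.

## Appendix A: Proof of Theorem 1

Write $\log P-\log Q=\sum_C\theta_C(x_C)$, where $C$ ranges over the at most $2n$ maximal cliques of the two graphs.

Suppose $\alpha\neq0$ and $\beta=0$. The functions $P^\alpha$ and $Q^\alpha$ factorize over $G_P$ and $G_Q$, so a JTA gives their total masses. The remaining term is
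$$\sum_xP(x)^\alpha\log\frac{P(x)}{Q(x)}=\sum_C\sum_{x_C}\theta_C(x_C)\,(P^\alpha)_C(x_C).$$
It needs at most $2nK$ runs of a JTA on $G_P$. The case $\alpha=0$, $\beta\ne0$ is symmetric.

For $\alpha=\beta=0$, we evaluate directly
$$D^{0,0}(P,Q)=\frac12\sum_{C,C'}\frac{|\mathcal X|}{|\mathcal X_{C\cup C'}|}\sum_{x_{C\cup C'}}\theta_C(x_C)\,\theta_{C'}(x_{C'}).$$
This has at most $4n^2K^2$ terms. ∎

## Appendix B: Proof of Theorem 2

Let $\Gamma$ be a loopless multigraph with $p$ vertices, $m$ edges and no isolated vertex. Finding the size of its maximum cut is NP-hard, and counting its maximum cuts is #P-hard (Jerrum and Sinclair 1993). Under ETH, the size cannot be found in time $2^{o(m)}$. This follows from the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard linear-size reduction from 3-SAT.

Take one binary variable for each of the $n=2m$ half-edges of $\Gamma$. In $G_P$, join the half-edges at each vertex by a path. In $G_Q$, join the two halves of each edge. Let $A(x)$ count the edges of $G_P$ whose ends agree, and let $B(x)$ count the edges of $G_Q$ whose ends differ. Put $F=(m+1)A+B$.

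Since $0\le B\le m$, every maximizer of $F$ has $A=n-p$, and so is a two-colouring of the vertices of $\Gamma$. Hence
$$F^*:=\max F=(m+1)(n-p)+\operatorname{maxcut}(\Gamma),$$
and the maximizers are exactly the colourings that give maximum cuts.

Choose an integer $t>n$ such that $t/\alpha$ and $t/\beta$ are integers. Define
$$P(x)=2^{t(m+1)A(x)/\alpha}/Z_P,\qquad Q(x)=2^{tB(x)/\beta}/Z_Q,$$
where $Z_P=2^p(1+2^{t(m+1)/\alpha})^{n-p}$ and $Z_Q=2^m(1+2^{t/\beta})^m$. Both graphs are disjoint unions of paths. Concatenating the paths, and starting each with a fair bit, presents $P$ and $Q$ as Markov chains with positive rational tables. The input length is $N=O(tn^2)$. Moreover,
$$J:=\sum_xP(x)^\alpha Q(x)^\beta=Z_P^{-\alpha}Z_Q^{-\beta}\,W,\qquad W:=\sum_x2^{tF(x)} .$$

By Definition 2,
$$D^{\alpha,\beta}(P,Q)=-\frac{J}{\alpha\beta}+E,\qquad
E=\begin{cases}\frac1{\alpha\beta s}\sum_x\big(\alpha P(x)^s+\beta Q(x)^s\big)&s\ne0,\\[2pt] \frac1{\alpha^2}\sum_x\big(\alpha\log\frac{Q(x)}{P(x)}-1\big)&s=0.\end{cases}\tag{3}$$
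The term $E$ can be computed to $b$ bits in time $\mathrm{poly}(N,b)$. For $s\ne0$ this uses a JTA on each graph, and for $s=0$ it is a sum over cliques as in Appendix A.

Therefore $O(tn^2)$ bits of the divergence determine the integer $W$. Since $2^n<2^t$, the base-$2^t$ digits of $W$ count the assignments with each value of $F$. The position and value of the leading digit give the size and number of the maximum cuts. Taking $t=O(n)$ proves both claims. ∎

## Appendix C: Proof of Theorem 3

By symmetry, assume $\beta<0<\alpha$. Extend the chains of Appendix B by one independent bit. Under $P$ it is fair, and under $Q$ it equals 1 with probability $2^{-u}$. Let $D',J',E'$ be the quantities in (3) for the extended chains. Then $J'=\rho J$, where
$$\rho=2^{-\alpha}\big(2^{u|\beta|}+(1-2^{-u})^\beta\big)\ge2^{u|\beta|-\alpha}.$$

All probabilities of the original chains lie in $[2^{-O(tn^2)},1]$. Hence
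$$J'\ge2^{u|\beta|-O(tn^2)},\qquad |E'|\le u\,2^{u\max(0,-s)+O(tn^2)}.$$
We have $|\beta|-\max(0,-s)=\min(\alpha,|\beta|)>0$. Taking $u$ to be a large constant multiple of $tn^2$ therefore gives $|E'|\le J'/(2|\alpha\beta|)$. Since $\alpha\beta<0$, equation (3) yields
$$\tfrac12J'\le|\alpha\beta|\,D'\le\tfrac32J'.$$

An approximation of $D'$ within a factor $\Lambda$ thus gives $\log_2W$ to additive error $\log_2\Lambda+O(1)$. Also $tF^*\le\log_2W\le tF^*+n$. So rounding recovers $F^*$ whenever $\log_2\Lambda+n+O(1)<t/2$.

Take $t=\Theta(n^{\lceil3/\gamma\rceil})$. The input length is still $N=O(tn^2)$, so $N^{1-\gamma}=O(t^{1-\gamma}n^2)=O(t/n)$. The condition then holds with $\Lambda=2^{N^{1-\gamma}}$ for all large $n$. ∎

## Appendix D: Proof of Theorem 4

The separator property gives partitions
$$V=A_1\sqcup S_P\sqcup A_2=B_1\sqcup S_Q\sqcup B_2$$
with $|S_P|,|S_Q|\le k$. Here $S_P$ separates $A_1$ from $A_2$ in $G_P$, and $S_Q$ separates $B_1$ from $B_2$ in $G_Q$. Each $A_i$ and each $B_j$ contains at most $2|U|/3$ vertices of $U$. Put
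$$T=S_P\cup S_Q,\qquad W_{ij}=U\cap A_i\cap B_j,\qquad I_i=W_{i1}\cup W_{i2},\qquad J_j=W_{1j}\cup W_{2j}.$$
The four sets $W_{ij}$ partition $U\setminus T$.

For a set $A$ disjoint from $T$, write $p[A]=P(x_A\mid x_T)$ and $q[A]=Q(x_A\mid x_T)$. Given $X_T$, the rows $I_1,I_2$ are independent under $P$, and the columns $J_1,J_2$ are independent under $Q$. Hence
$$P_{U\cup T}=P_T\,p[I_1]\,p[I_2],\qquad Q_{U\cup T}=Q_T\,q[J_1]\,q[J_2],$$
$$p[J_j]=p[W_{1j}]\,p[W_{2j}],\qquad q[I_i]=q[W_{i1}]\,q[W_{i2}].\tag{4}$$

Consider the following distributions on $\mathcal X_{U\cup T}$. Each is obtained from the previous one by exchanging $P_T\,p[A]=P_{T\cup A}$ with $Q_T\,q[A]=Q_{T\cup A}$, and then regrouping by (4).

| Step | $A$ | Resulting distribution |
|---|---|---|
| 0 | | $P_T\;p[I_1]\,p[I_2]$ |
| 1 | $I_1$ | $Q_T\;q[W_{11}]\,q[W_{12}]\,p[I_2]$ |
| 2 | $W_{11}$ | $P_T\;p[W_{11}]\,q[W_{12}]\,p[I_2]$ |
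| 3 | $I_2$ | $Q_T\;p[W_{11}]\,q[W_{12}]\,q[W_{21}]\,q[W_{22}]$ |
| 4 | $W_{21}$ | $P_T\;p[J_1]\,q[W_{12}]\,q[W_{22}]$ |
| 5 | $J_1$ | $Q_T\;q[J_1]\,q[W_{12}]\,q[W_{22}]$ |
| 6 | $W_{12}$ | $P_T\;q[J_1]\,p[W_{12}]\,q[W_{22}]$ |
| 7 | $\emptyset$ | $Q_T\;q[J_1]\,p[W_{12}]\,q[W_{22}]$ |
| 8 | $W_{22}$ | $P_T\;q[J_1]\,p[J_2]$ |
| 9 | $J_2$ | $Q_T\;q[J_1]\,q[J_2]$ |

Each step is a $(T\cup A)$-swap. Its kernel keeps $x_{T\cup A}$ and samples the unchanged factors, of which there are at most three, independently given $x_T$. In every step, $|T\cup A|\le2k+2|U|/3$. Following each kernel by the projection onto $\mathcal X_U$ proves the first claim.

**Substitution.** Suppose $R,R'$ differ by an $S$-swap whose kernel $\kappa$ uses $c$ draws. Suppose also that we have a swap path from $P_S$ to $Q_S$ of cost $c'$. Apply $\kappa$ to every member of this path, and reverse the path if necessary. The result is a swap path from $R$ to $R'$ with the same length and width, and with cost at most $c+c'$.

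The second claim follows by induction on $r$. For $r=0$, use a single $U$-swap with the identity kernel. For $r\ge1$, each of the nine swapped sets has size at most
$$\tfrac23\big(6k+(3/2)^rk\big)+2k=6k+(3/2)^{r-1}k.$$
Substitute the paths given by the induction hypothesis. ∎

## Appendix E: Proof of Theorem 5

Write $G_1=G_P$ and $G_2=G_Q$, and let $t=k(1+\log_2n)$. We count each vertex as one of its own ancestors.

**Forests.** Build a rooted forest $F_j$ on $V$ as follows. In each component of $G_j$, choose a clique whose removal leaves components of at most half the size. Arrange this clique as a path, and hang the recursively built forests of the remaining components below it. Every vertex then has at most $t$ ancestors in $F_j$. Every edge of $G_j$ joins a vertex to one of its ancestors.

**The order.** We list the vertices during a walk that visits only unlisted vertices. The start of the walk counts as an arrival, and so does a move from a vertex to itself.

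- On the $j$-th arrival at $v$, for $j=1,2$, move to the unlisted $F_j$-ancestor of $v$ that is closest to the root.
- On the third arrival at $v$, append $v$ to the list and move to any unlisted vertex.

Each vertex receives exactly three arrivals.

**The separators.** Fix $i$ and $j$. Let $C$ be the component of $v_i$ in $G_j-V_{i-1}$, and let $N_j\subseteq V_{i-1}$ be the set of its neighbours outside $C$. Every path in $G_j$ from $v_i$ to $V_{i-1}$ meets $N_j$.

Let $z$ be a vertex of $C$ of least depth in $F_j$. An edge of $G_j$ from a descendant of $z$ leads to a descendant or an ancestor of $z$. Since $C$ is connected and contains no proper ancestor of $z$, all its vertices are descendants of $z$. So each $u\in N_j$ is a proper ancestor or a proper descendant of $z$.

There are at most $t-1$ proper ancestors. Suppose $u\in N_j$ is a descendant. Since $u$ is listed before $z$, the vertex $z$ was unlisted at the $j$-th arrival at $u$. The next arrival was therefore at an $F_j$-ancestor of $z$. There are at most $3t$ such arrivals, and distinct vertices $u$ give distinct arrivals. Thus $|N_j|\le4t-1$.

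The set $\Pi_i=N_1\cup N_2$ has the required properties. Each graph has at most $kn$ edges, so the whole construction takes $\tilde O(n^2)$ operations. ∎

## Appendix F: Proof of Theorem 6 and Remark 1

Use the order of Theorem 5, and put $U_i=\Pi_i\cup\{v_i\}$. By the Markov property,
$$P(x_{v_i}\mid x_{V_{i-1}})=P(x_{v_i}\mid x_{\Pi_i}),\qquad Q(x_{v_i}\mid x_{V_{i-1}})=Q(x_{v_i}\mid x_{\Pi_i}).\tag{5}$$

Define
$$M_i(x)=Q_{V_i}(x_{V_i})\,P(x_{V\setminus V_i}\mid x_{V_i}).$$
Then $M_0=P$ and $M_n=Q$. Also $P$ and $M_i$ differ by a $V_i$-swap, so $h(P,M_i)\le h(P,Q)$.

Let $\lambda_i$ be the following kernel from $\mathcal X_{U_i}$ to $\mathcal X$. It keeps $x_{U_i}$, draws $x_{V_{i-1}\setminus\Pi_i}$ from $Q$ given $x_{\Pi_i}$, and then draws $x_{V\setminus V_i}$ from $P$ given $x_{V_i}$. Let $\lambda_i'$ be the kernel from $\mathcal X_{\Pi_i}$ that first draws $x_{v_i}$ from $P$ given $x_{\Pi_i}$, and then applies $\lambda_i$. By (5),
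$$M_{i-1}=Q_{\Pi_i}\lambda_i',\qquad P_{\Pi_i}\lambda_i'=P_{U_i}\lambda_i,\qquad Q_{U_i}\lambda_i=M_i .$$
So a $\Pi_i$-swap followed by a $U_i$-swap leads from $M_{i-1}$ to $M_i$. Each uses at most three draws.

Both sets have size at most $(3/2)^rk$. Substitute the paths of Theorem 4 for these $2n$ swaps. The result has length at most $2n\ell$, width at most $7k$ and cost at most $3r+3$. Building it takes $O(n\ell)$ separator computations, hence $\tilde O(n^2)$ operations.

Each $R_j$ is at most $\ell$ swaps away from some $M_i$. Each swap has length at most $\sqrt{h(P,Q)}$ in the metric $\sqrt h$. The triangle inequality gives (1).

For Remark 1, the lower bound is data processing. Theorem 2.1 of Daskalakis and Pan (2017) states that a common factorization (5) implies $h(P,Q)\le\sum_ih(P_{U_i},Q_{U_i})$. The triangle inequality along the path from $P_{U_i}$ to $Q_{U_i}$ bounds each summand by $\ell^2\max_jh(P_{S_j},Q_{S_j})$. ∎

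## Appendix G: Proof of Theorem 7

Take the path of Theorem 6, and write $h_0=h(P,Q)$. For every $j$, tabulate
$$e_j=P_{S_j}-Q_{S_j},\qquad m_j=P_{S_j}+Q_{S_j}.$$
There are at most $L2^{7k}$ pairs of entries, each costing $\tilde O(2^kn)$ operations. For known signs $\sigma_j$ we have $R_{j-1}-R_j=\sigma_j\,e_j\kappa_j$. Discard the indices with $e_j=0$.

Define
$$\Delta_j=\sum_y\frac{e_j(y)^2}{m_j(y)},\qquad \pi_j(y)=\frac{e_j(y)^2}{\Delta_j\,m_j(y)}.$$
Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, data processing gives $\Delta_j\le2h_0$.

Independently for each $j$, draw $y_j\sim\pi_j$ and then $x_j\sim\kappa_j(\cdot\mid y_j)$. Set
$$Y_j=\sigma_j\frac{e_j(y_j)}{\pi_j(y_j)}\,g(x_j),\qquad Y=\sum_jY_j .$$
The support of $\pi_j$ is that of $e_j$, so $\mathbb EY_j=R_{j-1}(g)-R_j(g)$. These means sum to $P(g)-Q(g)$. For the second moment,
$$\mathbb EY_j^2\le\Delta_j\sum_ym_j(y)\sum_x\kappa_j(x\mid y)\,g(x)^2=\Delta_j\big(R_{j-1}(g^2)+R_j(g^2)\big).$$

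Pointwise, $R_j\le2P+2(\sqrt{R_j}-\sqrt P)^2$. Using $|g|\le1$ and (1), we get
$$R_j(g^2)\le2P(g^2)+2(\ell+1)^2h_0 .$$
By independence, $\operatorname{Var}Y\le\sum_j\mathbb EY_j^2\le8Lh_0\left[P(g^2)+(\ell+1)^2h_0\right]$.

Define $Y'$ in the same way, with $\pi_j=|e_j|/\|e_j\|_1$. Its $j$-th term has absolute value at most $\|e_j\|_1\le\|P-Q\|_1$. This gives the second variance bound.

Each $y_j$ is drawn by binary search in a precomputed cumulative table. One sample of either estimator uses at most $L(3r+3)$ conditional draws, and hence $\tilde O(2^kn^2)$ operations. ∎

## Appendix H: Proof of Theorem 8

**Binary variables.** Rescale $\varphi$ so that $c_2=1$. Compute the total masses $a$ and $b$, and write $\mu=aP$ and $\nu=bQ$ with DMs $P,Q$. By exchanging the arguments of $\varphi$ if necessary, assume $a\ge b$. Put $\eta=h(\mu,\nu)$, so that $\Phi\ge c_1\eta$. Expanding the squares gives
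$$\eta=(\sqrt a-\sqrt b)^2+\sqrt{ab}\;h(P,Q).$$
Therefore
$$b\,h(P,Q)\le\eta,\qquad (a-b)^2\le4a\eta.\tag{6}$$

Let $g(x)=\varphi(\mu(x),\nu(x))/(\mu(x)-\nu(x))$, with $g(x)=0$ where $\mu(x)=\nu(x)$. It can be evaluated in $\tilde O(n)$ operations. By Definition 1,
$$|g|\le\frac{|\sqrt\mu-\sqrt\nu|}{\sqrt\mu+\sqrt\nu}\le1 .$$
In particular $\mu g^2\le(\sqrt\mu-\sqrt\nu)^2$ pointwise, so
$$b\,P(g^2)\le a\,P(g^2)\le\eta.\tag{7}$$

We have
$$\Phi=\mu(g)-\nu(g)=(a-b)P(g)+b\big(P(g)-Q(g)\big).$$
Draw $x_0\sim P$, and independently draw $Y$ from Theorem 7. Then $\hat\Phi=(a-b)g(x_0)+bY$ has mean $\Phi$. By (6) and (7),
$$\begin{aligned}\operatorname{Var}\hat\Phi&\le(a-b)^2P(g^2)+8L\,b\,h(P,Q)\left[b\,P(g^2)+(\ell+1)^2\,b\,h(P,Q)\right]\\&\le\big(4+8L(1+(\ell+1)^2)\big)\eta^2\le\tilde O(n)\,\Phi^2 .\end{aligned}$$

By Chebyshev's inequality, the mean of $\tilde O(n/\varepsilon^2)$ copies is within $\varepsilon\Phi$ of $\Phi$ with probability at least $3/4$. (If $\Phi=0$, every copy is zero.) The median of $O(\log(1/\delta))$ such means fails with probability at most $\delta$. With the costs in Theorem 7, this gives (2).

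**Total variation.** Take $g=\operatorname{sign}(P-Q)$. Then $Y'$ has mean $\|P-Q\|_1$ and variance at most $L\|P-Q\|_1^2$. The same averaging applies.

**Jensen–Shannon.** Here $\varphi(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}$, which is homogeneous. On the segment $a+b=1$, the ratio $\varphi/(\sqrt a-\sqrt b)^2$ is positive and continuous away from the midpoint and the endpoints. Its limit is $\frac12$ at the midpoint and $\frac12\log2$ at the endpoints. By compactness, $\varphi$ satisfies Definition 1.

**Arbitrary domains.** For each $v$, fix a surjection $f_v$ from the bit strings of length $\lceil\log_2|\mathcal X_v|\rceil\le2\log_2|\mathcal X_v|$ onto $\mathcal X_v$. With $x_v=f_v(y_v)$, set
$$\tilde\mu(y)=\frac{\mu(x)}{\prod_v|f_v^{-1}(x_v)|},$$
and define $\tilde\nu$ likewise. These functions factorize over the original junction trees, with each variable replaced by its bits. There are at most $2n\log_2K$ bits, and the new tables have size at most $K^2$. By homogeneity, $\Phi$ and the total variation distance are unchanged. The binary case now applies. ∎

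## Appendix I: Proof of Theorem 9

The hardness statements are Theorems 2 and 3.

**Size of the divergence.** We have $|\mathcal X|\le2^N$, and every $P(x)$ and $Q(x)$ is a positive rational with denominator at most $2^N$. If $P(x)\neq Q(x)$, they differ by at least $2^{-2N}$.

In all five cases of Definition 2, direct integration gives, with $z=\log(p/q)$,
$$d(p,q)=q^s\int_0^z\!\!\int_0^{u}e^{\alpha u+\beta v}\,dv\,du .$$
For $p=P(x)$ and $q=Q(x)$ we have $|z|=O(N)$, so $d(p,q)\ge2^{-O(N)}z^2$. Hence the divergence $D$ is either $0$ or at least $2^{-B}$, for an explicit $B=O(N)$.

**Part 1.** The formulas in Appendix A are sums and products of powers and logarithms of input entries. Their total absolute size is $2^{O(N)}$, so $\mathrm{poly}(N,b)$ bits of working precision give additive error $2^{-b}$. The lower bound on $D$ converts additive error to relative error.

**Part 2.** Let $\lambda=\alpha/s\in(0,1)$ and
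$$\varphi_\lambda(a,b)=\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}.$$
Then $D=\frac1{\alpha\beta}\sum_x\varphi_\lambda(P(x)^s,Q(x)^s)$. The functions $P^s$ and $Q^s$ factorize over $G_P$ and $G_Q$.

As a function of $\lambda\in[0,1]$, the quantity $\varphi_\lambda(a,b)$ is concave. It vanishes at $0$ and $1$, and equals $\frac12(\sqrt a-\sqrt b)^2$ at $\frac12$. This gives the known refinement of Young's inequality
$$\min(\lambda,1-\lambda)(\sqrt a-\sqrt b)^2\le\varphi_\lambda(a,b)\le\max(\lambda,1-\lambda)(\sqrt a-\sqrt b)^2 .$$
So Theorem 8 applies and gives the operation count.

It remains to bound the bit complexity. Round the $s$-th power of every table entry to a positive rational, with relative error $2^{-B'}$. Each of the three terms of $\varphi_\lambda$ changes by a factor $1\pm O(n2^{-B'})$, and each sums over $x$ to at most $2^{O(N)}$ in absolute value. Some $B'=O(N+\log(1/\varepsilon))$ therefore changes $D$ by at most $\varepsilon2^{-B}/10$.

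Run the algorithm on the rounded tables with accuracy $\varepsilon/10$ and failure probability $\delta/2$. All its sampling probabilities and importance weights are rationals of polynomial length. Polynomially many bits of each value of $g$ then give additional error at most $\varepsilon2^{-B}/10$. Polynomially many fair bits simulate all random choices to total variation error $\delta/2$.

Output $0$ if the estimate is below $2^{-B-1}$, and output the estimate otherwise. With probability at least $1-\delta$, the output is within $\varepsilon D$ of $D$. ∎

## Appendix J: Proof of Remark 2

Take a DNF formula with $m$ satisfiable terms on bits $y_1,\dots,y_n$. Deciding whether it is a tautology is coNP-hard. Build a star with centre $z\in\{0,\dots,m\}$ and binary leaves $y_1,\dots,y_n,w$. Let $\zeta=2^{-2n}/m$.

In both models, $z=0$ has probability $\zeta$, and the other values are equally likely. Given $z=j\ge1$, the vector $y$ is uniform on the assignments satisfying term $j$, and $w$ is a fair bit. Given $z=0$, the vector $y$ is uniform, with $w=0$ under $P$ and $w=1$ under $Q$. Let $h^*$ be the value of $h$ between the two marginals on $(y,w)$.

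If some $y$ falsifies the formula, it contributes $2\zeta2^{-n}$ to $h^*$. If the formula is a tautology, both marginals are at least $(1-\zeta)2^{-n-1}/m$ everywhere, and they differ by $\zeta2^{-n}$ at each point. The bound $(\sqrt p-\sqrt q)^2\le(p-q)^2/(4\min(p,q))$ then gives
$$h^*\le\frac{m\zeta^2}{1-\zeta}\le2\zeta2^{-2n}.$$
The two cases differ by a factor of at least $2^n$.

To make the tables positive, mix each leaf's conditional distribution with the uniform one, using weight $\tau$. Since $h\le\|\cdot\|_1$, this changes $\sqrt{h^*}$ by $O(\sqrt{n\tau})$. Taking $\tau=\zeta2^{-3n}$ preserves an exponential gap. An FPRAS would therefore give NP $\subseteq$ BPP, and hence NP = RP. ∎
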